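# The price of symmetrization: superexponential sample sizes for three depth-based kNN classifiers in a Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based $k$NN classifiers of Paindaveine and Van Bever are affine-invariant and, in fixed dimension, consistent under very mild conditions. We determine how many observations they need as the dimension $d$ grows, when the covariate is Gaussian and the classes are the two sides of a hyperplane at Mahalanobis distance $t>0$ from the mean. We treat halfspace depth, moment-based Mahalanobis depth and median-based projection depth, with the best non-random $k$. For fixed $t$, a fixed positive error level below that of the best constant rule is first reached at $n=((C+o(1))d)^{d/2}$, with $C$ explicit. The usual $k$NN classifier on standardized data, which is also affine-invariant, needs only $e^{O(d)}$ observations. For a suitable $t\to0$, the latter reaches error $\varepsilon$ with polynomially many observations, whereas the three depth-based classifiers have error above $1/2-\varepsilon$ up to $n=d^{(1/4-\varepsilon)d}$. The cause is that symmetrization pulls the neighbors toward the center of the population, by a factor that we compute. For simplicial depth, we prove a weaker, exponential, lower bound.

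*Keywords:* affine-invariance; high-dimensional classification; nearest neighbors; sample complexity; statistical depth functions; symmetrization.

## 1. Introduction

We consider the problem of predicting a label $Y\in\{0,1\}$ from a covariate $X\in\mathbb R^d$, given independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$. By a theorem of Stone [12], the Euclidean $k$NN classifier attains the Bayes error asymptotically under every distribution, provided $k\to\infty$ and $k/n\to0$. Its predictions, however, depend on the coordinate system. The simplest remedy is to standardize the data by their empirical covariance matrix. We call the resulting classifier $k$NNaff.

Paindaveine and Van Bever [8] proposed another remedy. To classify $x$, they reflect the sample about $x$ and take as neighbors the observations that are deepest in the union of the sample and its reflection. They proved consistency in fixed dimension for almost everywhere continuous class densities. In their bivariate simulations, these classifiers did markedly better than $k$NNaff, which they attributed to the data-driven shape of the neighborhoods. Biau *et al.* [1] proved consistency of a related affine-invariant regression estimate. Further combinations of depth and nearest neighbors appear in Hubert, Rousseeuw and Segaert [7] and Vencálek and Hlubinka [14]. To our knowledge, the dependence on $d$ of the sample size required by the classifiers of [8] has not been determined.

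Both ingredients are known to suffer in high dimensions. For nearest neighbors, see Hall, Marron and Neeman [6] and Pestov [9]. Radovanović, Nanopoulos and Ivanović [10] showed that observations close to the mean become Euclidean neighbors of unusually many points. For halfspace depth, Dutta, Ghosh and Chaudhuri [5] proved degeneracy in infinite dimensions, and Brazitikos, Giannopoulos and Pafis [3] obtained exponential bounds on the depth of a typical point under log-concavity. The results of Donoho and Tanner [4] on Gaussian polytopes indicate that exponentially many observations are needed before any of them lies inside the convex hull of the others. These obstructions occur at sample sizes $e^{O(d)}$.

We show that symmetrization creates a much larger one. The mechanism is easy to see for Mahalanobis depth. Symmetrizing $N(0,I_d)$ about $x$ gives covariance matrix $I_d+xx'$. In the corresponding metric, the center of the population is at distance less than one from $x$, whereas a typical observation is at distance about $\sqrt d$. The neighborhoods of $x$ are thus needles pointing at the center, where the density is exponentially larger than at $x$.

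For halfspace, Mahalanobis and projection depths, we prove that the neighbors of $x$ gather around $\lambda x$, where $\lambda$ is an explicit function of $d(k/n)^{2/d}$. This factor tends to zero as long as $(n/k)^{2/d}=o(d)$. For an off-center Gaussian halfspace, we deduce the limiting error and the required sample size $((C+o(1))d)^{d/2}$, including the constant $C$. We also obtain linearly separable problems on which $k$NNaff needs polynomially many observations and the three depth-based classifiers need superexponentially many. The consistency theorem of [8] therefore admits no quantitative version with sample size $e^{O(d)}$, and the advantage over $k$NNaff seen in the plane can be reversed by a factor $(cd)^{d/2}$.

Section 2 recalls the depth-based neighbors (Section 2.1) and locates them (Section 2.2). Section 3 gives the resulting misclassification probabilities (Section 3.1) and sample sizes (Section 3.2). Section 4 discusses the scope of the results, and all proofs are in the Appendix.

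## 2. Depth-based neighbors in high dimensions

Throughout, $X,X_1,\dots,X_n$ are independent $N(0,I_d)$ vectors. By affine-invariance, the results transfer to every nondegenerate Gaussian distribution. Limits are taken as $d\to\infty$, possibly along a subsequence, and $n,k$ are non-random functions of $d$. We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, $\bar\Phi=1-\Phi$, and
$$\delta=\sqrt{(\log d)/d}.$$
"With high probability" (w.h.p.) means with probability tending to one.

### 2.1. Depth functions and symmetrization

Let $P_x^{(n)}$ be the empirical distribution of the $2n$ points $X_i$ and $2x-X_i$. We use the following depth functions; see Zuo and Serfling [16] for background.

(i) The *halfspace depth* $D_H(y,P)$ of Tukey [13] is the infimum of the $P$-probabilities of closed halfspaces containing $y$.

(ii) The *Mahalanobis depth* $D_M$ is based on the mean and covariance matrix, and the *projection depth* $D_{Pr}$ on the median and median absolute deviation. Medians follow the midpoint convention. At $P_x^{(n)}$, both depths are strictly decreasing functions of
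$$O_n(y)=\sup_{\|u\|=1}\frac{|u'(y-x)|}{s_n(u)},\tag{2.1}$$
where $s_n(u)$ is the root mean square (for $D_M$) or the median (for $D_{Pr}$) of the numbers $|u'(X_i-x)|$.

(iii) The *simplicial depth* $D_S(y,P_x^{(n)})$ is the proportion of $(d+1)$-subsets of the $2n$ points whose convex hull contains $y$.

We always take $n\ge 2d$, so that $s_n$ is almost surely positive, and $1\le k\le n$. As in [8], the neighbors of $X$ are indexed by the set $\mathcal N$ of those $i$ for which $D(X_i,P_X^{(n)})$ is at least the $k$th largest of these $n$ depths. Because of ties, $K=|\mathcal N|$ may exceed $k$.

### 2.2. Location of the neighbors

Given $X=x$, decompose $y\in\mathbb R^d$ as
$$y=\ell(y)\,x+r(y)\,U(y),\qquad r(y)\ge0,\quad \|U(y)\|=1,\quad U(y)\perp x.$$
Thus $\ell(x)=1$, while $\ell$ vanishes at the center of the population.

Let $\lambda,\sigma\in(0,1]$ depend on $d$. We call $\mathcal N$ *$(\lambda,\sigma)$-located* if there are a constant $C$ and a sequence $\epsilon_d\to0$ such that, w.h.p., some $\mathcal G\subset\mathcal N$ with $|\mathcal N\setminus\mathcal G|\le K/d$ has the following properties:

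- **(L1)** $|\ell(X_i)-\lambda|\le C\delta+\epsilon_d\lambda$ for all $i\in\mathcal G$;
- **(L2)** $\sigma/C\le r(X_i)/\|X\|\le C\sigma$ for all $i\in\mathcal G$;
- **(L3)** the square roots of all eigenvalues of the Gram matrix of $(U(X_i))_{i\in\mathcal G}$ lie within $C\delta\sqrt K$ of one.

In words, almost all neighbors equal $\lambda X$ plus weakly correlated perturbations of relative size about $\sigma$.

To describe $\lambda$, define positive functions on $(0,1)$ by
$$\rho_M^2(\lambda)=\frac{1-\lambda}{\lambda},\qquad \rho_H^2(\lambda)=\frac{\operatorname{artanh}(1-\lambda)}{\lambda(1+\lambda-\lambda^2)}.$$
For projection depth, let $\mu(b)$ be the median of $|Z+b|$ and put $h(b)=\mu(b)/\mu'(b)-b$ for $b>0$. Then $\rho_{Pr}(\lambda)$ is the unique positive root of $\rho=(1-\lambda)h(\lambda\rho)$. In all three cases, let
$$\Psi_D(\lambda)=e^{1-\lambda^2}\rho_D^2(\lambda).$$
By Lemma A.1, $\Psi_D$ decreases continuously and strictly from $\infty$ to $0$, and
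$$\Psi_M(\lambda)\sim\Psi_{Pr}(\lambda)\sim\frac e\lambda,\qquad \Psi_H(\lambda)\sim\frac{e\log(1/\lambda)}{2\lambda}\qquad\text{as }\lambda\to0.\tag{2.2}$$

**Theorem 2.1.** *Let $D\in\{D_H,D_M,D_{Pr}\}$ and assume that $n/k\le d^{2d/3}$. Then $\mathcal N$ is $(\lambda,\sigma)$-located, with*
$$\sigma=(k/n)^{1/d}\qquad\text{and}\qquad\lambda=\Psi_D^{-1}(d\sigma^2).\tag{2.3}$$

The bound on $n/k$ only excludes values far beyond the transition at $\sigma\asymp d^{-1/2}$. In the whole range $d^{-1/2}\ll\sigma\ll1$, the theorem places almost all neighbors of $X$ within $o(\sqrt d)$ of the origin, although $\|X\|$ is about $\sqrt d$.

At small exponential sample sizes, a cruder statement holds, and it also covers simplicial depth.

**Theorem 2.2.** *Let $D\in\{D_H,D_S\}$ and assume that $n\le e^{cd}$ for a constant $c<1/(2e)$. Then, w.h.p., $\mathcal N=\{1,\dots,n\}$ for every $k$.*

In this range the classifier w.h.p. returns the overall majority label. Whatever the conditional law of $Y$, its error is then at least $\min_jP[Y=j]-o(1)$. The constant $2e$ is the one found by Donoho and Tanner [4] for neighborliness of Gaussian polytopes. We claim no novelty for it, and derive the theorem from a lemma that is needed for Theorem 2.1 anyway.

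## 3. Depth-based kNN classifiers in a Gaussian model

Let $\theta$ be a unit vector, let $t=t_d>0$, and put
$$Y=\mathbb I[\theta'X>t],\qquad Y_i=\mathbb I[\theta'X_i>t].\tag{3.1}$$
The Bayes error is zero, and the best constant rule has error $\bar\Phi(t)$. The class densities are continuous off a hyperplane, so the distributional assumptions of [8] hold in each dimension. We assume that
$$t=O(1)\qquad\text{and}\qquad t/\delta\to\infty.\tag{3.2}$$

### 3.1. Misclassification probabilities

The depth-based classifier predicts $1$ if more than half of the $Y_i$, $i\in\mathcal N$, equal $1$. Let $L_D(n,k)$ be its misclassification probability, averaged over the training sample. Let $L_{\rm aff}(n,k)$ be that of $k$NNaff.

**Theorem 3.1.** *Let $D\in\{D_H,D_M,D_{Pr}\}$. Assume (3.1), (3.2) and $n/k\le d^{2d/3}$, and define $\lambda,\sigma$ by (2.3).*

(i) *If $\lambda/t\to0$, then $L_D(n,k)\ge\bar\Phi(t)-o(1)$.*

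(ii) *If $kt^2/\sigma^2\to\infty$, then $L_D(n,k)=\Phi(t/\lambda)-\Phi(t)+o(1)$.*

In case (ii), the classifier behaves as if it applied the Bayes rule to $\lambda X$ instead of $X$. The same error formula holds for $k$NNaff, but a given $\lambda$ is reached much earlier. Put $J(\lambda)=\lambda^2-\lambda-\log(1-\lambda)$, so that $J(\lambda)\sim3\lambda^2/2$ as $\lambda\to0$.

**Theorem 3.2.** *Assume (3.1) and (3.2). Let $\lambda=\lambda_d$ satisfy $\lambda/\delta\to\infty$ and $\limsup\lambda<1$. Take $k=d^{10}$ and $n=\lceil ke^{dJ(\lambda)/2}\rceil$. Then $L_{\rm aff}(n,k)=\Phi(t/\lambda)-\Phi(t)+o(1)$.*

### 3.2. Sample size results

Let $n_D(\varepsilon)$ be the smallest $n\ge2d$ such that $L_D(n,k)\le\varepsilon$ for some $k$. Here $k$ may be chosen with full knowledge of the model. Define $n_{\rm aff}(\varepsilon)$ in the same way. The following is our main result.

**Theorem 3.3.** *Let $D\in\{D_H,D_M,D_{Pr}\}$ and assume (3.1).*

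(i) *Fix $t>0$ and $\varepsilon\in(0,\bar\Phi(t))$, and put $\lambda_\varepsilon=t/\Phi^{-1}(\Phi(t)+\varepsilon)$. Then*
$$n_D(\varepsilon)=\left(\frac{(1+o(1))\,d}{\Psi_D(\lambda_\varepsilon)}\right)^{d/2},\qquad\text{whereas}\qquad n_{\rm aff}(\varepsilon)\le\big(e^{J(\lambda_\varepsilon)}+o(1)\big)^{d/2}.$$
*Moreover, some choice of $k$ gives $L_D(n,k)\to0$ if and only if $n^{2/d}/d\to\infty$.*

(ii) *Let $t\to0$ with $t/\delta\to\infty$, and fix $\varepsilon\in(0,1/2)$. Then*
$$n_D(\varepsilon)^{2/d}\asymp\begin{cases}dt&\text{for }D_M\text{ and }D_{Pr},\\ dt/\log(1/t)&\text{for }D_H,\end{cases}\qquad\text{whereas}\qquad\log n_{\rm aff}(\varepsilon)=O(dt^2).$$

For instance, take $t=1/2$ and $\varepsilon=0.05$. Then $n_D(\varepsilon)^{2/d}$ grows like $2.3\,d$ for Mahalanobis depth and like $2.6\,d$ for halfspace depth (constants rounded), while $n_{\rm aff}(\varepsilon)^{2/d}$ is eventually below $3.7$. Taking $t$ small gives a gap between polynomial and superexponential sample sizes.

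**Corollary 3.1.** *For every $\varepsilon\in(0,1/4)$, there are constants $M$ and $C$ such that, in model (3.1) with $t=M\delta$ and for all large $d$:*

(i) *$n_{\rm aff}(\varepsilon)\le d^C$;*

(ii) *$L_D(n,k)>1/2-\varepsilon$ for all $D\in\{D_H,D_M,D_{Pr}\}$, all $2d\le n\le d^{(1/4-\varepsilon)d}$ and all $k$.*

## 4. Final comments

The gap in Theorem 3.3 cannot be blamed on affine-invariance or on majority voting, since $k$NNaff has both features. For Mahalanobis depth, its source can be isolated exactly. Writing $\bar X$ and $\hat\Sigma$ for the sample mean and covariance matrix, $k$NNaff uses the metric associated with $\hat\Sigma$, and the depth-based classifier uses the one associated with $\hat\Sigma+(x-\bar X)(x-\bar X)'$. This rank-one term, which is all that symmetrization adds, multiplies the sample size in Theorem 3.3(i) by at least $(cd)^{d/2}$ for some $c>0$.

Our results are asymptotic in $d$ and do not conflict with the low-dimensional evidence in [8]. They do not cover the exactly balanced case $t=0$ or a data-driven $k$, except through Theorem 2.2. For simplicial depth, we prove only the exponential lower bound that follows from that theorem, and its true sample size remains open.

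## Appendix: Proofs

Below, $d$ is large, and $C$ denotes constants that do not depend on $d$ and may change from line to line. Let $\gamma=N(0,I_d)$ and $p=d-1$, and let $F$ be the distribution function of the norm of an $N(0,I_p)$ vector. Put $v_p=2^{-p/2}/\Gamma(1+p/2)$, so that $v_p\le(e/p)^{p/2}$ and $v_p^{2/d}\sim e/d$. Bounding the Gaussian density on a ball, and rescaling, give for $\rho,s>0$
$$v_p\rho^pe^{-\rho^2/2}\le F(\rho)\le v_p\rho^p,\qquad F(s\rho)\le s^pe^{\rho^2(1-s^2)_+/2}F(\rho).\tag{A.1}$$

Except in Lemma A.4, we condition on $X=x$ and put $a=\|x\|$. We assume that $|a^2-d|\le\sqrt{d\log d}$, which holds w.h.p., and all estimates are uniform over such $x$. Under $\gamma$, the variables $\ell$, $r$ and $U$ are independent, $a\ell$ is standard normal, $r$ has distribution function $F$, and $U$ is uniform on the unit sphere of $x^\perp$.

We use three published results.

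**(T1)** *Urysohn's inequality* (see [11]). A compact convex subset of $\mathbb R^p$ whose support function has spherical mean $w$ has volume at most that of a ball of radius $w$.

**(T2)** *Gram matrices* ([15], Theorem 5.58 for $j\le p$ and Theorem 5.39 for $j>p$). Take $j$ independent uniform unit vectors in $\mathbb R^p$, and $s>0$. With probability at least $1-2e^{-s^2/C}$, the square roots of the eigenvalues of their Gram matrix lie within $(C\sqrt j+s)/\sqrt p$ of one.

**(T3)** *Relative Vapnik–Chervonenkis inequalities* ([2], Theorem 5.1). Let $\gamma_n$ be the empirical distribution of $X_1,\dots,X_n$. With probability at least $1-2/n$, all sets $E=\{y:|u'(y-x)|\ge s\}$ satisfy
$$\big|\sqrt{\gamma_n(E)}-\sqrt{\gamma(E)}\big|\le C\sqrt{d(\log n)/n}.$$
Here we use that these sets are unions of two halfspaces, so their shatter coefficient is at most $n^{Cd}$.

We start with four lemmas. The first explains the definition of $\rho_D$.

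**Lemma A.1.** *Let $D\in\{D_H,D_M,D_{Pr}\}$.*

(i) *The functions $\rho_D$ and $\Psi_D$ decrease continuously and strictly from $\infty$ to $0$. They satisfy (2.2) and*
$$\frac{1-\lambda}{C\lambda}\le\rho_D^2(\lambda)\le\frac{C(1-\lambda)\log(2/\lambda)}{\lambda},\qquad \lambda\le\frac{C\log d}{\min(\rho_D^2(\lambda),d)}.\tag{A.2}$$
*If $\Psi_D(\lambda_d')/\Psi_D(\lambda_d)\to1$, then $\lambda_d'/\lambda_d\to1$.*

(ii) *For $\lambda\in(0,1)$, put $\rho=\rho_D(\lambda)$, $b_0=\lambda\rho$ and $Q=\rho+(1-\lambda)b_0$. For $b\ge0$, let $q(b)=Q\sqrt{(1+b^2)/(1+b_0^2)}$ if $D=D_M$, and $q(b)=Q\mu(b)/\mu(b_0)$ if $D=D_{Pr}$. If $D=D_H$, define $q(b)$ by $P[|Z+b|\ge q(b)]=P[|Z+b_0|\ge Q]$. Then*
$$\rho+(1-\lambda)b\le q(b)\qquad\text{for all }b\ge0.$$

**Proof.** Let $f(b)$ be a quantile of $|Z+b|$ of fixed order in $(0,1)$. Differentiating the identity $\bar\Phi(f-b)+\bar\Phi(f+b)=\text{const}$ gives
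$$f'(b)=\tanh(bf(b)).\tag{A.3}$$
Hence $f$ is increasing and $f''>0$ on $[0,\infty)$.

(i) Monotonicity is clear for $\rho_M$. It holds for $\rho_H$ because $\lambda+\lambda^2-\lambda^3$ increases on $(0,1)$. For projection depth, (A.3) and $\mu(b)>b$ show that $h>0$, that $h'=-\mu\mu''/(\mu')^2<0$, and that $bh(b)\to1$ as $b\to0$. So $\rho_{Pr}$ is well defined, continuous and strictly decreasing. The number $b=\lambda\rho_{Pr}(\lambda)$ solves $b=\lambda(1-\lambda)h(b)$. At both ends of $(0,1)$ it therefore tends to zero, with $b^2\sim\lambda(1-\lambda)$, that is, $\rho_{Pr}\sim\rho_M$.

The behavior at the endpoints now yields (2.2) and the two-sided bound in (A.2). If $\rho_D^2(\lambda)\le d$, that bound gives $\lambda\ge1/(Cd)$, and then $\lambda\rho_D^2(\lambda)\le C\log d$. By monotonicity, the last inequality in (A.2) follows for all $\lambda$. For the final assertion, pass to a subsequence along which $\lambda_d$ converges. Use (2.2) if the limit is zero, and strict monotonicity otherwise.

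(ii) In each case $q$ is convex and $q(b_0)=Q$. It suffices to check that $q'(b_0)=1-\lambda$. The three values of $q'(b_0)$ are
$$\frac{Qb_0}{1+b_0^2},\qquad\frac{Q}{h(b_0)+b_0},\qquad\tanh(Qb_0).$$
Since $Q=\rho(1+\lambda-\lambda^2)$, each equals $1-\lambda$ by the definition of the corresponding $\rho_D$. ∎

The next lemma is the union bound commonly used for restricted isometries; see [15].

**Lemma A.2.** *Let $B$ be a non-random set defined in terms of $\ell$ and $r$. Let $k_0>0$ satisfy $n\gamma(B)\le d^{C_0}k_0$ for a constant $C_0$. Then, w.h.p., every $\mathcal G\subset\{i:X_i\in B\}$ with $|\mathcal G|\ge k_0/2$ satisfies (L3) with $|\mathcal G|$ in place of $K$.*

**Proof.** By Markov's inequality, w.h.p. at most $d^{C_0+1}k_0$ observations lie in $B$. Condition on all $\ell(X_i)$ and $r(X_i)$. The $U(X_i)$ remain independent and uniform, and there are at most $(2ed^{C_0+1})^j$ candidate sets of each size $j\ge k_0/2$. Apply (T2) with $s=C_1\sqrt{j\log d}$. For $C_1$ large, the sum of the failure probabilities over all candidates and all $j$ tends to zero. ∎

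Let $V_i=r(X_i)U(X_i)$ be the projection of $X_i$ onto $x^\perp$. Call $X_i$ *inner* if $V_i$ belongs to $H_i=\operatorname{conv}\{\pm V_j:j\ne i\}$. If $X_i$ is not inner, some $u\perp x$ satisfies $u'V_i>\max_{j\ne i}|u'V_j|$. Then $X_i$ is strictly separated from the other $2n-1$ points of the symmetrized sample. Its halfspace and simplicial depths are therefore $1/(2n)$ and $(d+1)/(2n)$, the smallest values that a sample point can have. Consequently, for $D_H$ and $D_S$,
$$\text{either }\mathcal N=\{1,\dots,n\}\text{ or all neighbors are inner.}\tag{A.4}$$

**Lemma A.3.** *Put $\rho_0^2=2\log(nd)+3$. There is an event $\Omega$ of probability at least $1-1/d$ such that, for every $R>0$,*
$$E\big[\mathbb I[\Omega]\,\#\{i:X_i\text{ is inner},\ r(X_i)>R\}\big]\le nv_p\rho_0^pe^{-R^2/2}.$$

**Proof.** Let $w$ be the mean of $\max_{j\le n}|u'V_j|$ over unit vectors $u\in x^\perp$, and put $\rho_1^2=2\log(nd)$. By Jensen's inequality and a union bound,
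$$E(w-\rho_1)_+\le\int_{\rho_1}^\infty ne^{-s^2/2}\,ds\le\frac1{d\rho_1}.$$
Since $\rho_1+1/\rho_1\le\rho_0$, the event $\Omega=\{w\le\rho_0\}$ has probability at least $1-1/d$. On $\Omega$, (T1) gives $\operatorname{vol}(H_i)\le(2\pi)^{p/2}v_p\rho_0^p$. The vector $V_i$ is independent of $H_i$, and its density is at most $(2\pi)^{-p/2}e^{-R^2/2}$ outside the ball of radius $R$. So the probability that this volume bound holds, that $V_i\in H_i$ and that $\|V_i\|>R$ is at most $v_p\rho_0^pe^{-R^2/2}$. Sum over $i$. ∎

**Lemma A.4.** *Assume (3.1) and (3.2). Let $\mathcal N$ be an orthogonally invariant function of $\mathcal X=(X,X_1,\dots,X_n)$ that has $K\ge k$ elements and is $(\lambda,\sigma)$-located. Then the error of the majority vote $\hat m$ over $\mathcal N$ satisfies conclusions (i) and (ii) of Theorem 3.1.*

**Proof.** The error does not depend on $\theta$, so we may take $\theta=g/\|g\|$, with $g\sim N(0,I_d)$ independent of $\mathcal X$. Choose $\mathcal G$ as a function of $\mathcal X$, with $\mathcal G=\emptyset$ on the negligible event that no admissible choice exists. Put
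$$\xi=\frac{g'X}{\|X\|},\qquad\zeta_i=g'U(X_i),\qquad\sigma_i=\frac{r(X_i)}{\|X\|},\qquad t'=\frac{t\|g\|}{\|X\|}.$$
Given $\mathcal X$, the variable $\xi$ is standard normal and independent of $\zeta=(\zeta_i)_{i\in\mathcal G}\sim N(0,G)$, where $G$ is the Gram matrix in (L3). Moreover,
$$Y=\mathbb I[\xi>t'],\qquad Y_i=\mathbb I[\sigma_i\zeta_i>t'-\ell(X_i)\xi].$$
We have $t'/t\to1$ in probability and $\delta=o(t)$. By (L1), there is thus a sequence $\epsilon_d'\to0$ such that, w.h.p.,
$$Y=\mathbb I[\xi>t]\quad\text{and}\quad\max_{i\in\mathcal G}\big|t'-\ell(X_i)\xi-(t-\lambda\xi)\big|\le\epsilon_d'(t+\lambda).\tag{A.5}$$

Let $W(s)=K^{-1}\sum_{i\in\mathcal G}\mathbb I[\sigma_i\zeta_i>s]$. Expand the $i$th indicator in orthonormal Hermite polynomials of $\zeta_i$, with coefficients $c_{i\nu}$. Then
$$\operatorname{Var}[W(s)\mid\mathcal X]=K^{-2}\sum_{\nu\ge1}\sum_{i,j}c_{i\nu}c_{j\nu}G_{ij}^\nu.$$
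As $G$ has unit diagonal, the Schur product theorem bounds the operator norm of $(G_{ij}^\nu)$ by $\|G\|$. By (L3), the variance is at most $\|G\|/K\le C(1/K+\delta^2)$.

Put $\tau=t/\sigma\ge t$. We claim that, for each fixed $\kappa>0$,
$$\lim_{M\to\infty}\limsup_{d\to\infty}P\big[W(\kappa t)\ge\tfrac12-\tfrac1d,\ K\tau^2\ge M\big]=0.\tag{A.6}$$
By (L2), $E[W(\kappa t)\mid\mathcal X]\le\bar\Phi(\kappa\tau/C)$. If $\tau\ge M^{1/4}$, Markov's inequality bounds the probability in (A.6) by $3\bar\Phi(\kappa M^{1/4}/C)$. Otherwise, note that the conditional mean lies below $1/2-1/d$ by at least a constant multiple of $\min(\tau,1)$. On $\{K\tau^2\ge M\}$, Chebyshev's inequality then gives the bound
$$C_\kappa\frac{1/K+\delta^2}{\min(\tau,1)^2}\le C_\kappa M^{-1/2}+o(1).$$
This proves (A.6). By symmetry, it also holds with $-\zeta$ in place of $\zeta$.

*Conclusion (ii).* Here $K\tau^2\ge k\tau^2\to\infty$. If (A.5) holds and $t-\lambda\xi>2\kappa(t+\lambda)$, the proportion of ones among the neighbors is at most $W(\kappa t)+1/d$. So $\hat m=0$, outside an event of vanishing probability. Symmetrically, $\hat m=1$ if $t-\lambda\xi<-2\kappa(t+\lambda)$.

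The probability that $|t-\lambda\xi|\le2\kappa(t+\lambda)$ tends to zero with $\kappa$, uniformly in $t$ and $\lambda$, as one sees by normalizing $t+\lambda=1$. Hence $\hat m=\mathbb I[\lambda\xi>t]$ w.h.p., and the error is $P[t<\xi\le t/\lambda]+o(1)$.

*Conclusion (i).* Let $\tilde m=\mathbb I[W(t)>1/2]$. It is independent of $\xi$, so it differs from $\mathbb I[\xi>t]$ with probability at least $\bar\Phi(t)$. It remains to show that $\hat m=\tilde m$ w.h.p.

Since $\lambda=o(t)$, there is a sequence $\epsilon\to0$ such that, w.h.p., all thresholds $t'-\ell(X_i)\xi$, $i\in\mathcal G$, lie in $[(1-\epsilon)t,(1+\epsilon)t]$. Work on this event and fix $M$. On $\{K\tau^2\ge M\}$, both $\hat m$ and $\tilde m$ vanish unless $W(t/2)\ge1/2-1/d$, an event controlled by (A.6).

On $\{K\tau^2<M\}$, we have $K<M/t^2=o(\delta^{-2})$. Thus $K<d$, which forces $\mathcal G=\mathcal N$, and (L3) shows that all eigenvalues of $G$ are at least $1/2$. Both $\hat m$ and $\tilde m$ lie between the indicators $\mathbb I[W((1\pm\epsilon)t)>1/2]$. These are values of a single function at $\zeta-(1\pm\epsilon)v$, where $v=(t/\sigma_i)_{i\in\mathcal G}$. Their conditional expectations differ by at most the total variation distance between $N(0,G)$ and $N(2\epsilon v,G)$, which is at most
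$$\epsilon\|G^{-1/2}v\|\le C\epsilon\tau\sqrt K\le C\epsilon\sqrt M.$$
Let $d\to\infty$ and then $M\to\infty$. ∎

**Proof of Theorem 2.1.** In each case we find a set $B$, as in Lemma A.2, whose points satisfy (L1) and (L2) and which misses at most $K/d$ neighbors. We then take $\mathcal G=\{i\in\mathcal N:X_i\in B\}$, and Lemma A.2 provides (L3).

*Step 0: large neighborhoods.* Let $B_0=\{|\ell|\le C\delta,\ \sqrt d/2\le r\le2\sqrt d\}$, with $C$ so large that $\gamma(B_0^c)\le d^{-12}$. W.h.p., at most $nd^{-11}$ observations lie outside $B_0$. Provided $\lambda=O(\delta)$ and $\sigma\asymp1$, we may therefore use $B=B_0$ and $k_0=nd^{-10}$ on the event $\{K\ge nd^{-10}\}$.

If $k/n\ge d^{-10}$, then $\sigma\to1$, and $\lambda=O(\delta^2)$ by (A.2). This case is thus settled. From now on $k/n<d^{-10}$, so that $n>d^{10}$.

*Step 1: a reference cylinder.* By Lemma A.1, there is a unique $\lambda_*\in(0,1)$ such that, with $\rho=\rho_D(\lambda_*)$, the cylinder $I=\{\lambda_*\le\ell\le1,\ r\le\rho\}$ has mass
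$$\gamma(I)=\big(\Phi(a)-\Phi(a\lambda_*)\big)F(\rho)=dk/n.$$
By Chebyshev's inequality, $I$ contains at least $k$ observations w.h.p.

If $\rho^2>d$, then (A.2) would give $a\lambda_*\to0$, and $\gamma(I)$ would stay away from zero. If $1-\lambda_*<d^{-1/2}$, then (A.1) and (A.2) would give $\gamma(I)\le d^{-3d/4+o(d)}$, contradicting $n/k\le d^{2d/3}$. Using (A.2) again, we get
$$1-\lambda_*\ge d^{-1/2},\qquad \frac{d^{-1/4}}C\le\rho\le\sqrt d,\qquad\lambda_*\rho^2\le C\log d,\qquad\lambda_*\rho\le C.\tag{A.7}$$
Integrating $\phi$ over $[a\lambda_*,a\lambda_*+1/a]$ for the lower bound gives
$$\frac{\phi(a\lambda_*)F(\rho)}{Ca}\le\gamma(I)\le C\phi(a\lambda_*)F(\rho).\tag{A.8}$$
Raise this to the power $2/d$ and use (A.1). For some $\vartheta\in[0,1]$,
$$\Psi_D(\lambda)=d\sigma^2=(1+o(1))\,\Psi_D(\lambda_*)\,e^{-\vartheta\rho^2/d}.$$
If $\rho^2\le d^{3/4}$, Lemma A.1(i) yields $\lambda_*\sim\lambda$. Otherwise, both $\lambda$ and $\lambda_*$ are $o(\delta)$ by (A.2). In either case,
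$$\rho\asymp\sigma\sqrt d\qquad\text{and}\qquad|\lambda_*-\lambda|=o(\lambda+\delta).\tag{A.9}$$

*Step 2: a cone of comparable mass.* Take $b_0$, $Q$ and $q$ from Lemma A.1(ii), applied at $\lambda_*$. Put $\eta=\delta^2$ and
$$A=\{r+b_0(1-\ell)\le(1+\eta)Q\}.$$
Write $s=\ell-\lambda_*$. On $A$, we have $r\le\rho(1+\lambda_*s+2\eta)\le\rho e^{\lambda_*s+2\eta}$. By (A.1), $F(\rho e^v)\le e^{pv+\rho^2|v|}F(\rho)$ for all real $v$. So the density of $s$ under the restriction of $\gamma$ to $A$ is at most
$$a\phi(a\lambda_*)F(\rho)\exp\Big(-\frac{a^2s^2}2+(p-a^2)\lambda_*s+\lambda_*\rho^2|s|+4d\eta\Big).$$
The two middle terms in the exponent sum to at most $2\sqrt{d\log d}\,|s|\le ds^2/8+8\log d$. By (A.8), the density is therefore at most $d^C\gamma(I)e^{-ds^2/4}$. Hence $\gamma(A)\le d^C\gamma(I)$ and, for a large constant $C_1$,
$$\gamma(A\cap\{|s|>C_1\delta\})\le d^{-3}\gamma(I).$$
By (A.1) and (A.8), we also have
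$$\gamma(|s|\le C_1\delta,\ r<\rho/3)\le e^{o(d)}3^{-p}e^{d/2}\gamma(I)\le d^{-3}\gamma(I).$$

Let $B=A\cap\{|s|\le C_1\delta,\ r\ge\rho/3\}$. Its points have $r\le2\rho$, so they satisfy (L1) and (L2) by (A.9). Moreover, $n\gamma(B)\le d^Ck$ and $n\gamma(A\setminus B)\le2k/d^2$. Thus, w.h.p., at most $k/d$ observations lie in $A\setminus B$.

The theorem follows, with $k_0=k$, whenever all neighbors lie in $A$ w.h.p. Since $I$ contains $k$ observations, it is enough that every point of $I$ be strictly deeper than every point outside $A$.

*Step 3: comparison of depths.* For a unit vector $u$, put $b(u)=|u'x|$, so that $|u'(X_i-x)|$ is distributed as $|Z+b(u)|$. By Lemma A.1(ii),
$$|u'(y-x)|\le\rho+(1-\lambda_*)b(u)\le q(b(u))\qquad\text{for all }y\in I\text{ and all }u.\tag{A.10}$$
For $y\notin A$, let $u$ be the normalization of $U(y)-b_0x/a^2$. By (A.7), the norm of this vector lies between $1$ and $1+C/d$. Hence
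$$b(u)\le b_0\qquad\text{and}\qquad u'(y-x)\ge(1+\eta/2)Q.\tag{A.11}$$

Consider $D_M$ and $D_{Pr}$ first, and put $S(b)=\sqrt{1+b^2}$ or $S(b)=\mu(b)$, respectively. We have, w.h.p.,
$$\sup_{\|u\|=1}\left|\frac{s_n(u)}{S(b(u))}-1\right|\le d^{-2}.$$
For $D_M$, this holds because $\|n^{-1}\sum_iX_iX_i'-I_d\|$ and $\|\bar X\|$ are $O_P(d/\sqrt n)$, and $n>d^{10}$. For $D_{Pr}$, it follows from (T3). Indeed, $\max(b,\mu(0))\le\mu(b)\le b+\mu(0)$, so the density of $|Z+b|$ is at least $\phi(2)$ within $1/2$ of $\mu(b)$.

By (2.1) and (A.10), $O_n\le Q/((1-d^{-2})S(b_0))$ on $I$. By (A.11), $O_n\ge(1+\eta/2)Q/((1+d^{-2})S(b_0))$ outside $A$. The second bound is the larger one, as required.

Now let $D=D_H$, and assume first that $\rho^2\le2\log n-16\log d$. Put
$$\alpha=P[|Z+b_0|\ge Q],\qquad\alpha'=P[|Z+b_0|\ge(1+\eta/2)Q].$$
If $u'(y-x)>0$, twice the $P_x^{(n)}$-mass of the halfspace $\{z:u'z\ge u'y\}$ equals $\gamma_n\{z:|u'(z-x)|\ge u'(y-x)\}$. Otherwise it is at least one. Since $|Z+b|$ increases stochastically with $b\ge0$, it follows from (A.10), (A.11) and (T3) that, w.h.p.,
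$$\sqrt{2D_H}\ge\sqrt\alpha-\Delta\ \text{ on }I,\qquad\sqrt{2D_H}\le\sqrt{\alpha'}+\Delta\ \text{ outside }A,$$
where $\Delta=C\sqrt{d(\log n)/n}$.

We have $Q-b_0=\rho(1-\lambda_*^2)\in[0,\rho]$, so $\bar\Phi(\rho)\le\alpha\le2\bar\Phi(Q-b_0)$. The normal hazard rate exceeds $1/2$ on $[0,\infty)$. Together with (A.7), this gives
$$\alpha-\alpha'\ge\bar\Phi(Q-b_0)\big(1-e^{-\eta Q/4}\big)\ge d^{-2}\alpha.$$
Also $\alpha\ge e^{-\rho^2/2}/d$, so that $n\alpha\ge\max(d^7,ne^{-d})$. Treating the cases $\log n\le2d$ and $\log n>2d$ separately, we obtain $n\alpha/\log n\ge d^6/2$. Therefore $\sqrt\alpha-\sqrt{\alpha'}\ge\sqrt\alpha/(2d^2)>2\Delta$, as required.

*Step 4: halfspace depth near the convex hull.* It remains to treat $D_H$ when $\rho^2>2\log n-16\log d$. By Step 1 and (A.1), $n\ge1/F(\rho)\ge(p/(e\rho^2))^{p/2}$. If $\rho^2\le p/e^2$, this would give $2\log n\ge p$, a contradiction. So $\rho^2>p/e^2$.

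By (A.2) and (A.9), it follows that $a\lambda_*\to0$, $\lambda=o(\delta)$ and $\sigma\asymp1$. In particular, $nF(\rho)\le3dk$, and Step 0 applies on the event $\{\mathcal N=\{1,\dots,n\}\}$. On the complementary event, all neighbors are inner by (A.4).

Put $R^2=\rho^2+C_2\log d$. Since $\rho_0^2\le\rho^2+19\log d$, we have $(\rho_0/\rho)^p\le d^C$. By (A.1), the bound in Lemma A.3 is at most $d^{C-C_2/2}nF(\rho)$, which is at most $k/d^2$ for $C_2$ large.

Take $B=\{|\ell|\le C_3\delta,\ \rho/3\le r\le R\}$. By (A.1), $n\gamma(B)\le nF(R)\le d^Ck$. For $C_3$ large, (A.1) also gives $n\gamma(\{r\le R\}\setminus B)\le k/d^2$. By Markov's inequality, w.h.p. at most $k/d$ inner observations lie outside $B$. The points of $B$ satisfy (L1) and (L2), and Lemma A.2 with $k_0=k$ completes the proof. ∎

**Proof of Theorem 2.2.** Here $\limsup e\rho_0^2/p\le2ec<1$. The Chernoff bound gives $F(\rho_0)\le(e\rho_0^2/p)^{p/2}e^{-\rho_0^2/2}$. By Lemma A.3 with $R=\rho_0$, the expected number of inner observations on $\Omega$ is at most
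$$nF(\rho_0)+nv_p\rho_0^pe^{-\rho_0^2/2}\le2(e\rho_0^2/p)^{p/2}\to0.$$
Conclude by (A.4). ∎

**Proof of Theorem 3.1.** Combine Theorem 2.1 and Lemma A.4. ∎

**Proof of Theorem 3.2.** Since $kt^2\to\infty$, Lemma A.4 reduces the claim to showing that the $k$NNaff neighbors are $(\lambda,1)$-located. We use exponential tilting. For $\nu>0$ bounded away from one, put
$$\gamma_\nu=N(\nu x,(1-\nu)I_d),\qquad R_\nu^2=(1-\nu)d+(1-\nu)^2a^2.$$
Completing the square gives
$$\frac{d\gamma}{d\gamma_\nu}(y)=T_\nu\exp\left(\frac{\nu(\|y-x\|^2-R_\nu^2)}{2(1-\nu)}\right),\qquad\log T_\nu=-\frac d2J(\nu)-\frac{\nu^2(a^2-d)}2.\tag{A.12}$$

Under $\gamma_\nu$, the variable $\|y-x\|^2$ has mean $R_\nu^2$. It is distributed as $(1-\nu)\big(\chi_p^2+(Z+a\sqrt{1-\nu})^2\big)$, with independent summands. The second summand is within $C\sqrt d$ of its mean with probability at least $1/2$, and the $\chi_p^2$ density is of order $d^{-1/2}$ within $O(\sqrt d)$ of $p$. So the shell $\{R_\nu^2-1\le\|y-x\|^2\le R_\nu^2\}$ has $\gamma_\nu$-mass at least $1/(C\sqrt d)$. Thus
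$$T_\nu/(C\sqrt d)\le\gamma(\|y-x\|\le R_\nu)\le T_\nu.$$

The ratio $J(\nu)/\nu^2$ is increasing and at least $3/2$, and $d\lambda^2/\log d\to\infty$. For any small fixed $\kappa>0$, the mass of this ball is therefore eventually above $2k/n$ at $\nu=(1-\kappa)\lambda$ and below $2k/n$ at $\nu=(1+\kappa)\lambda$. By continuity, it equals $2k/n$ for some $\nu\sim\lambda$.

For this $\nu$, the ball w.h.p. contains $k$ observations. Since $\|\hat\Sigma-I_d\|=O_P(d^{-4})$, all neighbors w.h.p. lie in $A=\{\|y-x\|^2\le R_\nu^2+1\}$. By (A.12), $n\gamma(E)\le C\sqrt d\,k\,\gamma_\nu(E)$ for all $E\subset A$. Let
$$B=A\cap\big\{|\ell-\nu|\le C_1\delta,\ r\ge\sqrt{(1-\nu)d}/2\big\}.$$
For $C_1$ large, $n\gamma(A\setminus B)\le k/d^2$, and $n\gamma(B)\le dk$. The points of $B$ satisfy (L1) and (L2) with $\sigma=1$. Markov's inequality and Lemma A.2 finish the proof. ∎

**Proof of Theorem 3.3.** *Upper bounds.* In case (i), fix any $\lambda'\in(\lambda_\varepsilon,1)$. In case (ii), take $\lambda'=C_\varepsilon t$, where $C_\varepsilon>0$ satisfies $\Phi(1/C_\varepsilon)-1/2<\varepsilon$. In both cases, $\Phi(t/\lambda')-\Phi(t)$ has a limit below $\varepsilon$.

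Take $k=d$ and $n=\lceil d\,(d/\Psi_D(\lambda'))^{d/2}\rceil$. Then $\lambda\sim\lambda'$ in (2.3), and Theorem 3.1(ii) gives $L_D(n,k)\le\varepsilon$ eventually. Theorem 3.2, applied with $\lambda'$, does the same for $k$NNaff. The stated upper bounds follow by letting $\lambda'\downarrow\lambda_\varepsilon$ in case (i), and from (2.2) in case (ii).

*Lower bound in (i).* Fix $\lambda'\in(0,\lambda_\varepsilon)$. Suppose that, along a subsequence, $n^{2/d}\le d/\Psi_D(\lambda')$ and $L_D(n,k)\le\varepsilon$. Then $\Psi_D(\lambda)\ge dn^{-2/d}\ge\Psi_D(\lambda')$, so we may assume that $\lambda\to\lambda_\infty\in[0,\lambda']$.

If $\lambda_\infty=0$, Theorem 3.1(i) gives $\liminf L_D\ge\bar\Phi(t)>\varepsilon$. Otherwise $\sigma\to0$, and Theorem 3.1(ii) gives $L_D\to\Phi(t/\lambda_\infty)-\Phi(t)>\varepsilon$. Both are contradictions. Let $\lambda'\uparrow\lambda_\varepsilon$.

*The consistency criterion in (i).* Necessity follows from the lower bound, because $\Psi_D(\lambda_\varepsilon)\to0$ as $\varepsilon\to0$. Conversely, if $n^{2/d}/d\to\infty$, take $k=\lceil nd^{-2d/3}\rceil$. Then $d\sigma^2\to0$, so $\lambda\to1$, and Theorem 3.1(ii) gives $L_D\to0$.

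*Lower bound in (ii).* Suppose that $n^{2/d}=o(d/\Psi_D(t))$ along a subsequence. For any choice of $k$, we then have $\Psi_D(\lambda)/\Psi_D(t)\to\infty$, so $\lambda/t\to0$ by (2.2). Theorem 3.1(i) yields $L_D(n,k)\ge1/2-o(1)$, which eventually exceeds $\varepsilon$. Hence $n_D(\varepsilon)^{2/d}$ is at least of order $d/\Psi_D(t)$, and (2.2) gives the stated orders. ∎

**Proof of Corollary 3.1.** Let $C_\varepsilon$ be as in the previous proof. For an integer $M$ and $t=M\delta$, consider the following two assertions:

- $L_{\rm aff}(n,k)\le\varepsilon$ for the pair $(n,k)$ of Theorem 3.2 with $\lambda=C_\varepsilon t$;
- $n_D(1/2-\varepsilon)>d^{(1/4-\varepsilon)d}$ for all three depths.

Suppose that, for every $M$, one of them fails for infinitely many $d$. We can then pick failing dimensions $d_M$ that increase so fast that $t\to0$. Along this sequence, $t/\delta=M\to\infty$, which contradicts Theorem 3.2 or Theorem 3.3(ii). So, for some $M$, both assertions hold for all large $d$. For this $M$, the sample size in the first assertion satisfies $\log n=O(\log d+dt^2)=O(\log d)$. ∎
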